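# A short proof of convergence for the multiple birth-and-death dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Descombes, Minlos and Zhizhina for a discrete birth-and-death dynamics of hard-core discs in a bounded domain. The energy is smooth and has finitely many global minima, all non-degenerate. If time tends to infinity and the step to zero, and then the temperature tends to zero, the law of the chain converges weakly to a measure on the minima with the fewest discs. The proof rests on two lower bounds for the transition operator and uses no continuous-time process. It applies to every initial law, and gives explicit conditions under which the three limits can be taken together. An example shows that the step-size condition of the original statement is not sufficient for such a simultaneous limit.

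**Key-words:** birth-and-death dynamics, Gibbs measure, simulated annealing, Doeblin condition.

## 1 Introduction

We present an elementary analysis of the stochastic algorithm introduced by Descombes, Minlos and Zhizhina [1] for finding objects in images. The algorithm is a Markov chain on configurations of discs. In one step it removes several discs independently, with probabilities determined by an energy $H$, and then adds a random family of new discs. Its parameters are an inverse temperature $\beta$ and a step $\delta$.

The main theorem of [1] states that the law after $[t/\delta]$ steps tends to a measure $\mu_\infty$ on the global minima of $H$ with the fewest discs. The proof given there lets $\delta\to0$, then $t\to\infty$, then $\beta\to\infty$. Under the same assumptions on $H$ (smoothness and finitely many non-degenerate global minima), and for any initial law, we show that:

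1) weak convergence to $\mu_\infty$ holds when $t\to\infty$ and $\delta\to0$ in any manner, and afterwards $\beta\to\infty$;

2) it also holds when the three parameters vary together, provided that $t$ and $1/\delta$ grow faster than explicit exponentials of $\beta$.

The first statement contains the theorem of [1]. The second supplies a sufficient relation between $t$ and $\beta$, which [1] leaves undetermined.

The wording in [1] admits two stronger readings: convergence for discontinuous test functions, and a simultaneous limit subject only to $\delta e^{\beta b}<\mathrm{const}$, where $b$ is the largest energy increment caused by adding a disc. Appendix A shows that both readings are false.

The argument of [1] constructs a continuous-time semigroup and takes its ergodicity from Preston [2]. It then expands all the terms of the discrete generator and applies an approximation theorem for semigroups. We replace these steps by two inequalities for the chain itself: the Gibbs measure is invariant up to $O(\delta^2)$, and after $[1/\delta]$ steps the configuration is empty with a probability bounded below independently of $\delta$. Both follow by discarding non-negative terms of the transition operator. In particular, no remainder involving multiple births or deaths has to be estimated.

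The general tools are classical. Returns to the empty configuration were used for continuous-time birth-and-death processes by Lotwick and Silverman [3] and Møller [4]. Van Lieshout [5] studied annealing for such processes. Combining Doeblin's contraction with a one-step error is standard in the perturbation theory of Markov chains [6, 7]. The zero-temperature limit is Laplace's method, as in [1, 8], and we include its proof. Zhizhina and Descombes [9] later obtained a relation between temperature and step that guarantees convergence. We have seen only the abstract of [9], and claim no priority for the existence of such relations. No result of these papers is used in our proofs.

## 2 Description of the model

### 2.1 Configuration space

Fix a bounded open domain $V\subset\mathbb R^2$ of area $|V|$ and a hard-core distance $\epsilon>0$. Discs are identified with their centres. Let $\Gamma$ be the space of finite sets $\gamma\subset V$ whose points are at mutual distance at least $\epsilon$, and let $N<\infty$ be the largest possible cardinality $|\gamma|$. The ordered configurations of $n$ points form the set
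$$V_d^n=\{(x_1,\dots,x_n)\in V^n:\ |x_i-x_j|\ge\epsilon\text{ for }i\ne j\}.$$
A function $F$ on $\Gamma$ is thus a family of symmetric functions $F_n$ on $V_d^n$. Continuity and smoothness refer to these functions, and all functions are assumed measurable. The Lebesgue–Poisson measure $\lambda$ is given by
$$\int F\,d\lambda=F(\emptyset)+\sum_{n=1}^N\frac1{n!}\int_{V_d^n}F_n(x)\,dx. \tag{1}$$
We write $\langle F\rangle_\nu=\int F\,d\nu$. The set of points of $V$ at distance at least $\epsilon$ from every point of $\gamma$ is denoted by $V(\gamma)$.

### 2.2 Energy function

The energy $H$ is a smooth function on $\Gamma$ with $H(\emptyset)=0$. As in [1], it is minimized over the compact closure $\overline\Gamma$, to which it is understood to extend continuously. In particular, $H$ is bounded. For a fixed activity $z>0$ and for $\beta>0$, the Gibbs probability measure is
$$d\mu_\beta=p_\beta\,d\lambda,\qquad p_\beta(\gamma)=Z_\beta^{-1}z^{|\gamma|}e^{-\beta H(\gamma)}. \tag{2}$$
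Let $\bar H$ be the minimum of $H$ on $\overline\Gamma$, and let $T$ be the set where it is attained. Put
$$n_0=\min_{\bar\gamma\in T}|\bar\gamma|,\qquad T_0=\{\bar\gamma\in T:\ |\bar\gamma|=n_0\}.$$

## 3 Convergence of measures

We adopt the two assumptions of [1]:

1) $T$ is a finite subset of $\Gamma$;

2) for every non-empty $\bar\gamma=\{\bar x_1,\dots,\bar x_n\}\in T$, the function $H_n$ has zero gradient and a positive definite Hessian $A(\bar\gamma)$ at $\bar x=(\bar x_1,\dots,\bar x_n)$.

Set $w(\emptyset)=1$. For non-empty $\bar\gamma\in T$, set
$$w(\bar\gamma)=\int_K e^{-\frac12u\cdot A(\bar\gamma)u}\,du,$$
where
$$K=\{u\in\mathbb R^{2n}:\ (\bar x_i-\bar x_j)\cdot(u_i-u_j)>0\text{ whenever }|\bar x_i-\bar x_j|=\epsilon\}.$$
The cone $K$ is open and contains $\bar x$, so $w(\bar\gamma)>0$. Let $\mu_\infty$ be the probability measure on $T_0$ with weights proportional to $w$.

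When no two centres are at distance exactly $\epsilon$, we have $w(\bar\gamma)=(2\pi)^n\det A(\bar\gamma)^{-1/2}$, which gives the weights computed in [1]. The cone accounts for minima on the boundary of the hard-core constraint.

**Theorem 1.** *Under assumptions 1) and 2), if $F$ is bounded and is continuous at the points of $T_0$, then $\langle F\rangle_{\mu_\beta}\to\langle F\rangle_{\mu_\infty}$ as $\beta\to\infty$.*

**Proof.** Put $I(F)=\int F(\gamma)z^{|\gamma|}e^{-\beta(H(\gamma)-\bar H)}\,d\lambda$. Choose small disjoint neighbourhoods of the points of $T$, on which $H_n(x)-\bar H\ge c|x-\bar x|^2$ with $c>0$. If $\emptyset\in T$, its neighbourhood is $\{\emptyset\}$ and contributes $F(\emptyset)$. By compactness, the complement of these neighbourhoods contributes $O(e^{-\eta\beta})$ for some $\eta>0$.

Near a minimum $\bar\gamma$ with $n\ge1$ points, the $n!$ orderings cancel the factorial in (1). The substitution $x=\bar x+u/\sqrt\beta$ turns its contribution into $(z/\beta)^n$ times an integral whose integrand is bounded in modulus by $\sup|F|\,e^{-c|u|^2}$. If $n=n_0$, this integrand tends almost everywhere to $F(\bar\gamma)\mathbf 1_K(u)e^{-\frac12u\cdot A(\bar\gamma)u}$. Dominated convergence gives
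$$(\beta/z)^{n_0}I(F)\longrightarrow\sum_{\bar\gamma\in T_0}w(\bar\gamma)F(\bar\gamma).$$
Since $\langle F\rangle_{\mu_\beta}=I(F)/I(1)$, the theorem follows. $\square$

## 4 Birth and death intensities

Births have intensity $z$, and a point $x\in\gamma$ has death intensity
$$a_x=a_x(\gamma)=e^{\beta(H(\gamma)-H(\gamma\setminus x))}.$$
Define
$$Jf(\gamma)=\sum_{x\in\gamma}a_xf(\gamma\setminus x)+z\int_{V(\gamma)}f(\gamma\cup y)\,dy,\qquad q(\gamma)=\sum_{x\in\gamma}a_x+z|V(\gamma)|,$$
and the constants
$$M=\sup_{\gamma\in\Gamma,\ x\in\gamma}|H(\gamma)-H(\gamma\setminus x)|,\qquad a=e^{\beta M},\qquad R=Na+z|V|. \tag{3}$$
Thus $1/a\le a_x\le a$ and $q\le R$.

We need detailed balance in the following form: for bounded $f$,
$$\langle Jf\rangle_{\mu_\beta}=\langle qf\rangle_{\mu_\beta}. \tag{4}$$
Indeed, (2) gives $a_y(\gamma\cup y)\,p_\beta(\gamma\cup y)=z\,p_\beta(\gamma)$. In (1), the $n+1$ choices of a distinguished point turn $1/(n+1)!$ into $1/n!$. Hence
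$$\int\sum_{x\in\gamma}a_x\big(f(\gamma\setminus x)-f(\gamma)\big)\,d\mu_\beta=z\int\!\!\int_{V(\gamma)}\big(f(\gamma)-f(\gamma\cup y)\big)\,dy\,d\mu_\beta,$$
which is (4).

## 5 Approximation process

One step of the chain of [1] has two stages. First, each $x\in\gamma$ survives with probability $1/(1+\delta a_x)$, independently of the others. Then the set $\gamma_1$ of survivors is joined by a Poisson configuration of intensity $z\delta$, conditioned on the union belonging to $\Gamma$.

Let $V_j(\gamma_1)\subset V(\gamma_1)^j$ be the set of $j$-tuples that can be added to $\gamma_1$ under the hard-core constraint. The transition operator $P=P_{\beta,\delta}$ is
$$Pf(\gamma)=\sum_{\gamma_1\subseteq\gamma}W(\gamma,\gamma_1)\prod_{x\in\gamma\setminus\gamma_1}(\delta a_x)\ \sum_{j\ge0}\frac{(z\delta)^j}{j!}\int_{V_j(\gamma_1)}f(\gamma_1\cup\{y_1,\dots,y_j\})\,dy. \tag{5}$$
Here the integral for $j=0$ means $f(\gamma_1)$, and
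$$W(\gamma,\gamma_1)=\frac1{\Xi(\gamma_1)}\prod_{x\in\gamma}\frac1{1+\delta a_x},\qquad \Xi(\gamma_1)=\sum_{j\ge0}\frac{(z\delta)^j}{j!}|V_j(\gamma_1)|\le e^{z\delta|V(\gamma_1)|}. \tag{6}$$
For an initial probability measure $\nu$, let $\nu_{\beta,\delta,t}$ be the law after $[t/\delta]$ steps, where $[\cdot]$ is the integer part. This is the measure $S_{\beta,\delta}([t/\delta])\nu$ of [1].

**Lemma 1.** *If $0\le f\le1$, then $\langle Pf\rangle_{\mu_\beta}\ge\langle f\rangle_{\mu_\beta}-\delta^2R^2$.*

**Proof.** By (6) and the inequalities $(1+v)^{-1}\ge e^{-v}\ge1-v$ for $v\ge0$,
$$W(\gamma,\gamma_1)\ge1-\delta\Big(\sum_{x\in\gamma}a_x+z|V(\gamma_1)|\Big).$$
The right side is always at least $1-\delta R$, and it equals $1-\delta q(\gamma)$ when $\gamma_1=\gamma$. Keep in (5) only the terms with no change, with a single death, or with a single birth. This gives
$$Pf\ge(1-\delta q)f+\delta(1-\delta R)Jf. \tag{7}$$
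By (4), the right side has mean $\langle f\rangle_{\mu_\beta}-\delta^2R\langle qf\rangle_{\mu_\beta}$, and $qf\le R$. $\square$

**Lemma 2.** *Let $0<\delta\le1$ and $m=[1/\delta]$. For every $\gamma\in\Gamma$,*
$$P^m(\gamma,\{\emptyset\})\ge\alpha:=e^{-z|V|}(3a)^{-N}.$$

**Proof.** Each survival probability is at most $s=(1+\delta/a)^{-1}$. For $0\le u\le1$ put $g_u(\gamma)=(1-u)^{|\gamma|}$, so that $g_1=\mathbf 1_{\{\emptyset\}}$. Keeping only the terms of (5) without births, we get
$$Pg_u(\gamma)\ge e^{-z\delta|V|}\prod_{x\in\gamma}\Big(1-\frac u{1+\delta a_x}\Big)\ge e^{-z\delta|V|}g_{su}(\gamma).$$
Since $m\delta\le1$, iteration yields $P^mg_1\ge e^{-z|V|}(1-s^m)^N$. Since $m\delta\ge\frac12$, Bernoulli's inequality gives $s^{-m}\ge1+\frac1{2a}$. Therefore $1-s^m\ge\frac1{2a+1}\ge\frac1{3a}$. $\square$

**Theorem 2.** *Let $\beta>0$ and $0<\delta\le1$, and let $k$ be an integer with $0\le k\le t$. For every initial law $\nu$ and every $0\le f\le1$,*
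$$\big|\langle f\rangle_{\nu_{\beta,\delta,t}}-\langle f\rangle_{\mu_\beta}\big|\le e^{-\alpha k}+k\delta R^2. \tag{8}$$

**Proof.** By Lemma 2, $P^mg=\alpha g(\emptyset)+(1-\alpha)Qg$ for a Markov operator $Q$. Thus $P^m$ contracts the oscillation $\sup g-\inf g$ by the factor $1-\alpha$, and $P^{km}f$ has oscillation at most $e^{-\alpha k}$.

By Lemma 1, applied $km$ times, the $\mu_\beta$-mean of $P^{km}f$ is at least $\langle f\rangle_{\mu_\beta}-k\delta R^2$. Consequently
$$P^{km}f\ge\langle f\rangle_{\mu_\beta}-k\delta R^2-e^{-\alpha k}\quad\text{everywhere on }\Gamma.$$
Further applications of $P$ preserve a constant lower bound, and $[t/\delta]\ge km$. Integrating against $\nu$ gives one side of (8). Replacing $f$ by $1-f$ gives the other. $\square$

The convergence theorem is now immediate.

**Main theorem.** *Let $H$ satisfy the assumptions of Sections 2.2 and 3. Let $\nu$ be any probability measure on $\Gamma$, and let $F$ be bounded and continuous at the points of $T_0$. Then*
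$$\lim_{\beta\to\infty}\ \lim_{t\to\infty,\ \delta\to0}\langle F\rangle_{\nu_{\beta,\delta,t}}=\langle F\rangle_{\mu_\infty}, \tag{9}$$
*with no relation required between $t$ and $\delta$. Moreover, $\langle F\rangle_{\nu_{\beta,\delta,t}}\to\langle F\rangle_{\mu_\infty}$ whenever the three parameters vary together so that*
$$\beta\to\infty,\qquad t\,e^{-\beta NM}\to\infty,\qquad\delta\,e^{\beta(N+2)M}\to0. \tag{10}$$

**Proof.** We may assume $0\le F\le1$. Fix $r>0$ and take $k=\lceil r/\alpha\rceil\le(r+1)/\alpha$ in (8). As soon as $\alpha t\ge r+1$ and $\delta\le1$,
$$\big|\langle F\rangle_{\nu_{\beta,\delta,t}}-\langle F\rangle_{\mu_\beta}\big|\le e^{-r}+(r+1)\,\delta R^2/\alpha.$$
Since $r$ is arbitrary, the left side tends to zero whenever $\alpha t\to\infty$ and $\delta R^2/\alpha\to0$. These conditions hold in the inner limit of (9), where $\alpha$ and $R$ are fixed. They also hold under (10), because $\alpha$ is a constant multiple of $e^{-\beta NM}$ and $R\le(N+z|V|)e^{\beta M}$. In both cases Theorem 1 completes the proof. $\square$

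**Remark 1.** The statement in [1] assumes that $\nu$ has a bounded density with respect to $\lambda$, and that
$$\delta e^{\beta b}<\mathrm{const},\qquad b=\sup_{\gamma\in\Gamma,\ x\in\gamma}\big(H(\gamma)-H(\gamma\setminus x)\big). \tag{11}$$
We need no density. Relation (11) eventually holds by itself in the inner limit of (9), and also under (10). We do not claim that the exponents in (10) are optimal.

**Remark 2.** The limit $\delta\to0$ also exists at fixed $t$ and $\beta$, so (9) can be written as three successive limits in the order used in [1]. To see this, put $Lf=Jf-qf$. By (7), the operator $P-I-\delta L+\delta^2RJ$ is positive, and it maps $1$ to $\delta^2Rq$. In the operator norm on bounded functions we therefore have $\|P-I-\delta L\|\le2\delta^2R^2$. For $\delta R\le1$ the operator $I+\delta L$ is Markov, and telescoping gives
$$\|P^{[t/\delta]}-(I+\delta L)^{[t/\delta]}\|\le2t\delta R^2.$$
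Since $L$ is bounded, $P^{[t/\delta]}\to e^{tL}$.

## 6 Conclusion

We have derived the convergence theorem of [1] from two lower bounds on the transition operator and Laplace's method. At fixed temperature, the argument needs only a bounded energy and a bounded number of discs. Smoothness and non-degeneracy serve only to identify the zero-temperature limit. It would be of interest to replace the exponents in (10) by sharp ones, expressed through the energy barriers of $H$.

## Appendix A. Two false readings of the statement

This appendix is not used in the proof of the main theorem.

**Discontinuous test functions.** Let $n_0>0$ and $F=\mathbf 1_{T_0}$. Then $\langle F\rangle_{\mu_\beta}=0$ for every $\beta$, so by Theorem 2 the left side of (9) is $0$. The right side is $1$. Hence boundedness of $F$ is not enough.

**A simultaneous limit under (11) alone.** In the following example convergence fails however fast $t$ grows with $\beta$. The reason is that simultaneous deaths let the chain leave the global minimum too easily.

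Take $\epsilon=z=1$ and $V=(-0.6,\,0.6)\times(-0.1,\,0.1)$. The left and right halves of $V$ have diameter less than $1$, and $N=2$. With $\bar x=(0.55,\,0)$, put
$$H_1(x)=-4+\tfrac12|x-\bar x|^2\in[-4,-3],\qquad H_2\equiv0.$$
All the assumptions hold, $\mu_\infty$ is the unit mass at $\{\bar x\}$, and $b=4$. Fix any $\kappa\in(0,1]$ and let $\delta=\kappa e^{-4\beta}$, so that $\delta e^{\beta b}=\kappa$.

For fixed $\beta$, the contraction in the proof of Theorem 2 shows that $\nu_{\beta,\delta,t}$ converges in total variation, as $t\to\infty$, to an invariant law $\pi$ of $P$. Under $\pi$, the probability of entering a set in one step equals the probability of leaving it.

Consider three sets of configurations:

- $U$, the single points with first coordinate greater than $0.5$;
- $Y$, the single points with first coordinate in $(-0.1,\,0.1)$;
- $D$, the configurations of two points.

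The following estimates hold with a constant $c>0$ that depends on $\kappa$ but not on $\beta$.

1) From $U$, the point survives with probability at least $\frac12$. The part of $V$ with first coordinate below $-0.5$ is then available for a birth. Hence
$$\pi(D)\ge c\,\delta\,\pi(U).$$

2) In $D$, both points satisfy $\kappa e^{-\beta}\le\delta a_x\le1$. With probability at least $ce^{-2\beta}$, both die and nothing is born. The chain leaves $\emptyset$ with probability at most $\delta|V|\le\delta$. Hence
$$\delta\,\pi(\{\emptyset\})\ge ce^{-2\beta}\pi(D).$$

3) From $\emptyset$, the chain enters $Y$ with probability at least $c\delta$. For $\gamma\in Y$ the set $V(\gamma)$ is empty, so leaving $Y$ requires a death, which has probability at most $\delta e^{-3\beta}$. Hence
$$\delta e^{-3\beta}\ge c\,\delta\,\pi(\{\emptyset\}).$$

Together these give $\pi(U)\le c^{-3}e^{-\beta}$. Choose a continuous $F$ with $0\le F\le\mathbf 1_U$ and $F(\{\bar x\})=1$. For every initial law $\nu$, and all $t$ beyond a threshold depending on $\beta$,
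$$\langle F\rangle_{\nu_{\beta,\delta,t}}\le2c^{-3}e^{-\beta}.$$
The right side tends to $0$ as $\beta\to\infty$, whereas $\langle F\rangle_{\mu_\infty}=1$.
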